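# Hidden Covariates in Causal Effect Estimation with Exponential Dispersion Family Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Average Dose Canonical Function (ADCF) averages the canonical parameter of an Exponential Dispersion Family (EDF) over a set of covariates. We ask whether an EDF with unknown dispersion can be correctly specified both with and without a covariate that affects the outcome, and what then happens to the ADCF. If it cannot, correct specification at both levels rules out confounding by that covariate. First, we settle the question for every power variance function and every polynomial variance function of degree at most three. A Tweedie family can hide a covariate exactly when its power is $0$ or lies in $[2,3]$. Second, we treat all infinitely divisible families that can hide a covariate. In a randomized experiment, revealing the covariate preserves the ADCF in the Gaussian family and rescales it in the gamma family. In every other such family, it can give the ADCF an arbitrary new shape or make it cease to be finite.

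## 1 Introduction

Causal effects on binary, count and skewed outcomes are often reported on the canonical scale of an EDF (Gao and Hastie, 2022). Li et al. (2025) average the canonical parameter over the covariates, call the resulting curve the ADCF, and estimate it by targeted regularization. They assume ignorability and an EDF outcome whose dispersion is a nuisance parameter.

However, this estimand depends on the covariates. Li et al. introduce it as the link of the mean potential outcome (their Eq. (2)) and estimate the mean of the linked regression (their Eq. (3)). For a nonlinear link these generally differ. Their network also replaces the covariates by learned features, which can change the target again.

The outcome model might remove this ambiguity. Dropping a relevant covariate turns the outcome law into a mixture, and a mixture usually leaves the family. With known dispersion this appears as overdispersion, a fact used in causal discovery (Park and Raskutti, 2018; Polinelli et al., 2024). With unknown dispersion, the extra variance may be absorbed, as it is for Gaussian outcomes. *Which families can absorb a covariate exactly, and does the ADCF survive when they do?* To our knowledge this question has not been studied.

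The contributions are as follows.

1. **Families that cannot hide a covariate.** No family with an atom at an endpoint of its support can do so, apart from the Bernoulli. This covers counts and compound Poisson outcomes with exact zeros. Non-steep families cannot do so either (Theorem 4.1).

2. **A characterization of the Gaussian and gamma families.** Among infinitely divisible families that can hide a covariate, only these two can guarantee that randomization preserves the ranking of doses (Theorem 4.3).

3. **Complete classification of the classical families.** We find all possible pairs of dispersions for the Tweedie, quadratic and cubic families (Theorem 4.4). Besides the Tweedie range $[2,3]$, the answer involves an integrality condition for the hyperbolic secant family and a sharp constant $6$ for the Kendall–Ressel family.

## 2 Problem Statement and Notations

Let $\nu$ be a $\sigma$-finite measure on $\mathbb R$, not concentrated at a point, and let $\kappa(\theta)=\log\int e^{\theta y}\nu(dy)$. We assume that $\Theta=\{\kappa<\infty\}$ has nonempty interior $\Theta^\circ$. A dispersion $\varphi=1/\lambda$ is *admissible* if some measure $\nu_\varphi$ satisfies

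$$\int e^{\lambda\theta y}\nu_\varphi(dy)=e^{\lambda\kappa(\theta)},\qquad\theta\in\mathbb R.\tag{1}$$

The EDF consists of the laws

$$P_{\theta,\varphi}(dy)=e^{\lambda\{\theta y-\kappa(\theta)\}}\nu_\varphi(dy),\qquad \theta\in\Theta.$$

For $\theta\in\Theta^\circ$ the mean is $\mu=\kappa'(\theta)$ and the variance is $\varphi\kappa''(\theta)=\varphi V(\mu)$. The family is *infinitely divisible* if every $\varphi>0$ is admissible. We identify families that differ by an affine map of $y$, a shift of $\theta$ or a rescaling of $\varphi$. Explicit formulas refer to the stated variance function.

We observe covariates $X$, a treatment $A$ in $\mathcal A=\{0,1\}$ or $[0,1]$, and an outcome $Y=Y(A)$. Further pretreatment covariates $U$ are either unmeasured or discarded by a representation.

**Assumption 2.1.** There are admissible constants $\varphi,\tilde\varphi$ and $\Theta^\circ$-valued functions $\theta,\tilde\theta$ such that:

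- **(A1) Ignorability given all covariates.** $Y(a)\perp A\mid X,U$, and the propensity score satisfies $\pi(a\mid X,U)\ge c>0$.
- **(A2) Full model.** $Y(a)\mid X,U\sim P_{\tilde\theta(X,U,a),\tilde\varphi}$.
- **(A3) Observed model.** $Y\mid X,A\sim P_{\theta(X,A),\varphi}$.

The two covariate sets give two ADCFs,

$$\psi_a=\mathbb E[\theta(X,a)],\qquad\tilde\psi_a=\mathbb E[\tilde\theta(X,U,a)].$$

An experiment is *randomized* if $A$ is independent of $(X,U)$.

**Notation.** We write $\tilde\lambda=1/\tilde\varphi$ and $\mu(X,a)=\mathbb E[Y\mid X,A=a]$. A measure is nondegenerate if it is not concentrated at a point. The quantile function of a law $G$ is $G^{-1}$. The symbols $\lesssim$ and $\asymp$ omit positive constants free of $\theta$. For continuous treatments, conclusions drawn from (A3) hold for almost every $a$.

## 3 Hidden Covariates

In this section we reduce the problem to a property of the base measures. Conditionally on $(X,A)$, Assumption 2.1 gives an identity of the form

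$$P_{\theta,\varphi}=\int P_{t,\tilde\varphi}\,G(dt).\tag{2}$$

**Definition 3.1.** We call $(\varphi,\tilde\varphi)$ a *hiding pair* if (2) holds for some $\theta\in\Theta^\circ$ and some nondegenerate probability $G$ on $\Theta^\circ$. A family without hiding pairs is *rigid*.

**Lemma 3.2 (Laplace transform criterion).** *The pair $(\varphi,\tilde\varphi)$ is hiding if and only if*

$$\nu_\varphi(dy)=L(y)\,\nu_{\tilde\varphi}(dy),\qquad L(y)=\int e^{wy}H(dw),\tag{3}$$

*for a nondegenerate $\sigma$-finite measure $H$. Nondegeneracy is automatic when $\varphi\ne\tilde\varphi$. For a hiding pair:*

1. *Every $\theta\in\Theta$ satisfies (2) with a nondegenerate law $G_\theta$ on $\Theta$. If $\theta\in\Theta^\circ$, then $G_\theta$ is carried by $\Theta^\circ$.*
2. *Either $\tilde\varphi<\varphi$, or $\tilde\varphi=\varphi$ and $\nu_\varphi$ has exactly two support points.*

**Lemma 3.3 (Causal meaning).**

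1. *If Assumption 2.1 holds and $(\varphi,\tilde\varphi)$ is not hiding, then $\tilde\theta(X,U,a)=\theta(X,a)$ almost surely. Hence $Y(a)\perp A\mid X$ and $\tilde\psi_a=\psi_a$.*
2. *If $(\varphi,\tilde\varphi)$ is hiding, every observed law satisfying (A3) and overlap arises from a model that satisfies Assumption 2.1 and violates $Y(a)\perp A\mid X$.*

Thus, in a rigid family and under (A1)–(A2), ignorability given $X$ follows from (A3), which is a statement about the observed law.

## 4 Main Results

Section 4.1 gives two general sources of rigidity. Section 4.2 describes how the ADCF changes in families that are not rigid. Section 4.3 classifies the classical families. All proofs are in Appendix B.

### 4.1 Rigid Families

A family is *non-steep* if $\Theta$ contains one of its endpoints and $\kappa'$ has a finite limit there.

**Theorem 4.1 (Rigidity).**

1. *Suppose that the support of $\nu$ has a smallest or largest point that is an atom. Then $\int P_{t,\varphi}G(dt)=\int P_{t,\tilde\varphi}\tilde G(dt)$, for probabilities $G$ and $\tilde G$, implies $\varphi=\tilde\varphi$. In particular, hiding is possible only for two-valued outcomes.*
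2. *Every non-steep family is rigid.*

**Beyond exact specification.** In the first case, the law of $Y$ determines $\tilde\varphi$ even if (A3) fails. The excess variance is then identified, and it bounds the confounding bias of the regression.

**Corollary 4.2.** *Assume (A1)–(A2) and $\mathbb EY^2<\infty$, for a family as in Theorem 4.1(1) with convex $V$. Then $\tilde\varphi$ is identified, and*

$$\big|\mathbb E[Y(a)\mid X]-\mu(X,a)\big|^2\le\Big\{\frac{\pi(a\mid X)}{c}-1\Big\}\Big\{\operatorname{Var}(Y\mid X,A=a)-\tilde\varphi V(\mu(X,a))\Big\}.$$

The overlap constant $c$ is the only unidentified quantity on the right.

### 4.2 The ADCF under a Hidden Covariate

Fix a hiding pair and laws $G_\theta$ as in Lemma 3.2. Let $U$ be uniform and independent of $(X,A)$, and set $\tilde\theta(X,U,a)=G^{-1}_{\theta(X,a)}(U)$. Both outcome models then hold, $U$ is not a confounder, and

$$\tilde\psi_a=\mathbb E\big[T(\theta(X,a))\big],\qquad T(\theta)=\int t\,G_\theta(dt).\tag{4}$$

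If some $G_\theta$ has no finite mean, a constant $\theta(X,a)$ already gives a finite $\psi_a$ with no finite $\tilde\psi_a$. The next theorem covers the remaining case.

**Theorem 4.3 (Only the Gaussian and gamma families preserve the ADCF's shape).** *Let $(\varphi,\tilde\varphi)$ be a hiding pair of an infinitely divisible family, with $T$ finite on $\Theta^\circ$. Exactly one of the following holds.*

1. *The family is Gaussian. Then $\tilde\psi_a=\psi_a$ in every randomized experiment satisfying Assumption 2.1.*
2. *The family is gamma, $V(\mu)=\mu^2$, and $\varphi<1$. Then in every such experiment*
$$\tilde\psi_a=\frac{1-\tilde\varphi}{1-\varphi}\,\psi_a.$$
3. *For any bounded measurable $g_1,g_2:\mathcal A\to\mathbb R$, there are constants $c_1,c_2$ and $\delta>0$, and such an experiment, with*
$$\psi_a=c_1+\delta g_1(a),\qquad\tilde\psi_a=c_2+\delta g_2(a).$$

*Remark.* In case 3 we may take $g_2=-g_1$. Two analysts then study the same randomized experiment, each with an exactly correct model from the same family, and rank all doses in opposite orders.

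### 4.3 Exponential Family Examples

The Tweedie families have $V(\mu)=\mu^p$ with $p\notin(0,1)$ (Jørgensen, 1997). The families whose variance function is a polynomial of degree at most three form twelve types (Morris, 1982; Letac and Mora, 1990). Seven are carried by the nonnegative integers and have an atom at zero. The other five are the Gaussian, gamma, inverse Gaussian, hyperbolic secant and Kendall–Ressel families.

**Theorem 4.4 (Classification).** *The hiding pairs of these families are exactly the following.*

| Family | Hiding pairs $(\varphi,\tilde\varphi)$ |
|---|---|
| Tweedie, $p=0$ or $2\le p\le3$ | all $\tilde\varphi<\varphi$ |
| Tweedie, $p<0$, $1\le p<2$ or $p>3$ | none |
| Hyperbolic secant, $V=1+\mu^2$ | $\varphi/\tilde\varphi\in\{2,3,4,\dots\}$ |
| Kendall–Ressel, $V=\mu^2(1+\mu)$ | $\tilde\varphi<\varphi$ and $\varphi\tilde\varphi\le6$ |
| Binomial, $V=\mu(1-\mu)$ | only $\varphi=\tilde\varphi=1$ |
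| The other six integer-valued types | none |

*For $2<p\le3$ and for the hyperbolic secant family, every hiding pair falls under case 3 of Theorem 4.3.*

*Remark.* The gamma ($p=2$) and the inverse Gaussian ($p=3$) are both boundary cases. Any power slightly below $2$ or above $3$ gives a rigid family.

## 5 Numerical Example

For the inverse Gaussian family, $\theta=-1/(2\mu^2)$ and $L(y)\propto\exp\{(\tilde\lambda-\lambda)/(2y)\}$. Inserting $\mathbb EY^{-2}=\mu^{-2}+3\varphi/\mu+3\varphi^2$ into Eq. (6) of Appendix B gives

$$T(\theta)=\theta-\tfrac32(\varphi-\tilde\varphi)\Big(\frac1\mu+\varphi\Big).$$

Take $\varphi=1$, $\tilde\varphi=1/2$ and a randomized binary treatment. Let $1/\mu(X,0)=2.2$, and let $1/\mu(X,1)$ equal $1$ or $3$ with equal probability. Then, exactly,

$$\psi_1-\psi_0=-0.08,\qquad\tilde\psi_1-\tilde\psi_0=+0.07.$$

The sign changes without confounding, misspecification or sampling error.

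## 6 Conclusion

The variance function decides whether an EDF outcome model protects the ADCF against omitted covariates. It does so for counts and for nonnegative outcomes with exact zeros, apart from two-valued ones. Among infinitely divisible families that can hide a covariate, randomization protects the ranking of doses only in the Gaussian and gamma cases.

These results concern exact laws and nested covariate sets. They assume that the dispersion does not depend on $U$, and Theorem 4.3 uses infinite divisibility. We have not determined how many observations are needed to detect an omitted covariate in a rigid family.

## Appendix A. Related Works

**Omitted covariates and causal discovery.** It is classical that an omitted covariate can change an effect on a nonlinear link scale (Gail et al., 1984; Neuhaus and Jewell, 1993). That work concerns the mean and does not require the whole outcome law to stay in the family. Optimal estimation of the average log-odds difference, for a fixed covariate set, is treated by Jin and Syrgkanis (2025).

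The closest causal results are those of Park and Raskutti (2018) and Polinelli et al. (2024), who use a known mean–variance relation to identify causal structure. The uniqueness argument of Polinelli et al. sets aside a null set of covariate laws. Here both dispersions are unknown, and we decide whether any exceptional law of the omitted covariate exists.

**Mixtures of exponential families.** The Gaussian and Bernoulli cases of (2) are elementary. The gamma case is the beta–gamma identity (see Gleser, 1989). The comparison in Lemma 3.2(2) follows the two-crossings argument of Shaked (1980). Lindsay (1986) constructs mixtures that form larger exponential families, and Ishwaran (1999) studies the information about a common parameter in such semiparametric mixtures.

Letac (2022) asks when the exponential of the convex conjugate of $\kappa$ is a Laplace transform. That is the saddlepoint analogue of (3), and it has a different answer: it holds for every Tweedie power $p>1$. The kernel $(t-1+e^{-t})/t^2$ used in Section B.5 appears in his work.

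**Tools.** Section B.4 uses a converse of the Stein-type identity of Hudson (1978). The threshold $p=3$ corresponds to the stable index $1/2$ in Simon (2011), and sufficiency for $2<p<3$ rests on the theorem of Bosch and Simon (2016). The Cauchy–Schwarz form of Corollary 4.2 follows Chernozhukov et al. (2022), where the outcome factor is a free sensitivity parameter.

## Appendix B. Proof Details

### B.1 Proof of Lemma 3.2 (Laplace transform criterion)

**Step 1. The criterion.** If (2) holds, then $\nu_\varphi=L\nu_{\tilde\varphi}$ with

$$L(y)=\int e^{(\tilde\lambda t-\lambda\theta)y}\,e^{\lambda\kappa(\theta)-\tilde\lambda\kappa(t)}\,G(dt),$$

which has the form (3). Conversely, assume (3). For $\theta\in\Theta$, give $(Y,W)$ the joint law

$$e^{\lambda\{\theta y-\kappa(\theta)\}}e^{wy}\,\nu_{\tilde\varphi}(dy)H(dw).\tag{5}$$

Its first marginal is $P_{\theta,\varphi}$, and its second marginal is equivalent to $H$. By Tonelli's theorem, $t=(\lambda\theta+W)/\tilde\lambda$ lies in $\Theta$ almost surely, and $Y\mid W\sim P_{t,\tilde\varphi}$. Let $G_\theta$ be the law of $t$. For $\theta\in\Theta^\circ$, applying the same fact at $\theta\pm\epsilon$ shows that $t\in\Theta^\circ$.

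If $H$ were degenerate, then $P_{\theta,\varphi}=P_{t,\tilde\varphi}$ for a fixed $t$. Comparing means and variances would give $\varphi=\tilde\varphi$.

**Step 2. Order of the dispersions.** Fix $\theta\in\Theta^\circ$. The density

$$\rho(y)=\frac{dP_{\theta,\varphi}}{dP_{\theta,\tilde\varphi}}(y)\propto e^{(\lambda-\tilde\lambda)\theta y}L(y)$$

is strictly convex where finite. If $\varphi=\tilde\varphi$, then $\rho=1$ almost everywhere, so the support has two points.

Otherwise $\{\rho<1\}$ is a nonempty interval different from $\mathbb R$. Hence there is a polynomial $q$, either of degree one or monic quadratic, with $q(\rho-1)\ge0$ wherever $\rho$ is finite.

The two laws have the same mean. If $q$ had degree one, then $\int q(\rho-1)\,dP_{\theta,\tilde\varphi}=0$. The laws would agree off one point and hence everywhere, although their variances differ. So $q$ is quadratic, and this nonnegative integral equals $(\varphi-\tilde\varphi)\kappa''(\theta)$. ∎

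### B.2 Proof of Lemma 3.3 (Causal meaning)

**Part 1.** Identity (2) holds with $G$ the conditional law of $\tilde\theta(X,U,A)$ given $(X,A)$. This law must be degenerate, and comparing means gives $\tilde\theta(X,U,A)=\theta(X,A)$. By overlap, $\tilde\theta(X,U,a)=\theta(X,a)$ almost surely. The law of $Y(a)$ given $(X,U,A)$ therefore depends only on $X$.

**Part 2.** Keep the observed law of $(X,A)$. Given $X$ and $A=a$, let $U$ have density $1+a(u-\tfrac12)$ on $(0,1)$, with distribution function $F_a$. Put

$$\tilde\theta(x,u,a)=G^{-1}_{\theta(x,a)}(F_a(u)),$$

and draw $Y(a)$ from (A2), independently of $A$ given $(X,U)$.

The densities of $U$ lie in $[1/2,3/2]$, so overlap persists. Given $(X,A)$, the variable $F_A(U)$ is uniform, so the observed law is reproduced. Finally, $u\mapsto\kappa'(\tilde\theta(x,u,a))$ is integrable, nondecreasing and not almost everywhere constant. Its integral against $u-\tfrac12$ is therefore positive. Hence $\mathbb E[Y(a)\mid X,A=a']$ is strictly increasing in $a'$. ∎

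### B.3 Proofs of Theorem 4.1 (Rigidity) and Corollary 4.2

**Part 1. An atom at an endpoint.** Normalize so that $\nu$ is carried by $[0,\infty)$ and $\nu(\{0\})=1$. Then $\kappa$ is increasing and $\kappa(-\infty)=0$. By (1), every $\nu_\varphi$ is carried by $[0,\infty)$ and has mass one at zero. As $z\to\infty$,

$$m_\varphi(z):=\int_{(0,\infty)}e^{-zy}\nu_\varphi(dy)=e^{\kappa(-\varphi z)/\varphi}-1\sim\frac{\kappa(-\varphi z)}{\varphi}.$$

Suppose that two mixtures agree and $\tilde\varphi<\varphi$. Then $L_1\nu_\varphi=L_2\nu_{\tilde\varphi}$ for positive Laplace transforms $L_1,L_2$, so the two base measures are equivalent. Both transforms are finite at $0$ and at some $y_1>0$, hence continuous on $[0,y_1]$. Comparing the atoms gives $L_1(0)=L_2(0)$.

The infimum $d_\varphi$ of the support of $\nu_\varphi$ restricted to $(0,\infty)$ equals $-\lim z^{-1}\log m_\varphi(z)$. By the display, it is proportional to $\varphi$. Equivalence gives $d_\varphi=d_{\tilde\varphi}$, so both are zero.

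Consequently $m_\varphi$ and $m_{\tilde\varphi}$ are asymptotic to the corresponding integrals over $(0,\epsilon]$, for every $\epsilon>0$. Since $L_2/L_1\to1$ at zero, $m_\varphi(z)/m_{\tilde\varphi}(z)\to1$. This contradicts

$$\frac{m_\varphi(z)}{m_{\tilde\varphi}(z)}\sim\frac{\tilde\varphi}{\varphi}\cdot\frac{\kappa(-\varphi z)}{\kappa(-\tilde\varphi z)}\le\frac{\tilde\varphi}{\varphi}<1.$$

The statement about hiding now follows from Lemma 3.2(2).

**Part 2. Non-steep families.** Let $\theta_0\in\Theta$ be the endpoint. For every dispersion, the mean at $\theta_0$ is the finite limit $\kappa'(\theta_0)$. For a hiding pair, Lemma 3.2(1) gives a nondegenerate law on $\Theta$ with $\int\kappa'(t)\,G_{\theta_0}(dt)=\kappa'(\theta_0)$. This is impossible, because $\kappa'$ has a strict extremum at $\theta_0$. ∎

**Proof of Corollary 4.2.** The law of $Y$ is a mixture with dispersion $\tilde\varphi$, which Part 1 identifies. Put

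$$\tilde\mu=\kappa'(\tilde\theta(X,U,a)),\qquad\rho=\frac{\pi(a\mid X)}{\pi(a\mid X,U)},$$

and take all moments conditionally on $(X,A=a)$. By Bayes' rule, $\rho$ has mean one and the bias equals $\operatorname{Cov}(\tilde\mu,\rho)$. Since $0\le\rho\le\pi(a\mid X)/c$, we have $\operatorname{Var}\rho\le\pi(a\mid X)/c-1$. By Jensen's inequality,

$$\operatorname{Var}Y=\operatorname{Var}\tilde\mu+\tilde\varphi\,\mathbb EV(\tilde\mu)\ge\operatorname{Var}\tilde\mu+\tilde\varphi V(\mu(X,a)).$$

The Cauchy–Schwarz inequality completes the proof. ∎

### B.4 Proof of Theorem 4.3 (The Gaussian and gamma families)

Steps 1–5 show that an affine map $T(\theta)=r\theta+b$ forces a Gaussian or gamma family. Step 6 derives the three cases.

**Step 1. The base measures are powers of a log-concave density.** A two-point law is not infinitely divisible, so $\tilde\varphi<\varphi$. By Theorem 4.1 there is no atom at an endpoint of the support. Both base measures are therefore carried by the interior $I$ of the convex hull of their common support.

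On $I$, the function $k=\log L$ is finite, smooth and strictly convex. Under (5), $\mathbb E[W\mid Y]=k'(Y)$, so

$$\tilde\lambda T(\theta)=\lambda\theta+\int k'\,dP_{\theta,\varphi},\tag{6}$$

with absolute convergence. The integral is strictly increasing in $\theta$, because $k'$ is strictly increasing and the family has monotone likelihood ratio. Hence $s:=r\tilde\lambda/\lambda>1$.

Put $\ell=(k'-\tilde\lambda b)/(s-1)$. Then (6) reads

$$\int\ell(y)e^{zy}\nu_\varphi(dy)=z\int e^{zy}\nu_\varphi(dy),\qquad z\in\lambda\Theta^\circ.$$

This extends analytically to the strip $\operatorname{Re}z\in\lambda\Theta^\circ$. By uniqueness of Fourier transforms, the distributional derivative of $\nu_\varphi$ is $-\ell\nu_\varphi$. Solving this linear equation on $I$ shows that $\nu_\varphi$ has the strictly log-concave density

$$f(y)\propto\exp\Big\{-\frac{k(y)-\tilde\lambda by}{s-1}\Big\}.$$

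Then $\nu_{\tilde\varphi}$ has density $\tilde f=fe^{-k}$. Extending $T$ affinely to $\mathbb R$, we obtain

$$\tilde f(y)e^{\tilde\lambda T(\theta)y}=C\{f(y)e^{\lambda\theta y}\}^s,\qquad\theta\in\mathbb R.\tag{7}$$

A log-concave function is integrable exactly when its tails decay at least exponentially. So $\Theta$ is open, and (7) gives $T(\Theta)=\Theta$.

**Step 2. Three estimates.** A log-concave density $q$ with standard deviation $\sigma$ satisfies $\sup q\le1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5). Its mean and mode differ by at most $\sqrt3\sigma$ (Johnson and Rogers, 1951). Chebyshev's inequality puts mass at least $3/4$ on an interval of length $4\sigma$. With Hölder's inequality, these facts give $\sup q\asymp\sigma^{-1}$ and $\int q^s\asymp\sigma^{1-s}$.

Let $q_\theta$ be the density of $P_{\theta,\varphi}$, and put $D=\kappa\circ T-r\kappa$. By (7), $P_{T(\theta),\tilde\varphi}$ has density $q_\theta^s/\int q_\theta^s$, and $\int q_\theta^s=C^{-1}e^{\tilde\lambda D(\theta)}$. Considering in turn this integral, the suprema of the two densities, and their common mode, we find

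$$\kappa''(\theta)\asymp e^{-\gamma D(\theta)},\qquad\gamma=\frac{2\tilde\lambda}{s-1},\tag{8}$$

$$\kappa''(T(\theta))\asymp\kappa''(\theta),\qquad|\kappa'(T(\theta))-\kappa'(\theta)|\lesssim\sqrt{\kappa''(\theta)}.\tag{9}$$

By the Lévy–Khintchine formula, $\kappa''$ is the Laplace transform of a positive measure, and so it is convex. Thus, if $\Theta=\mathbb R$ and $\kappa''$ is bounded, then $\kappa''$ is constant and the family is Gaussian.

**Step 3. The case $r\le1$.** If $T$ is the identity, then $D=0$ and $\kappa''$ is bounded. Since $\Theta$ is open, $\kappa$ would diverge at any finite endpoint. Hence $\Theta=\mathbb R$ and the family is Gaussian.

We now exclude every other map with $r\le1$. Because $T(\Theta)=\Theta$, after a reflection there are $\theta_0$ and $\eta>0$ such that $[\theta_0,\infty)\subset\Theta$ and $T(\theta)\le\theta-\eta$ on this half-line. There,

$$-D'(\theta)=r\{\kappa'(\theta)-\kappa'(T(\theta))\}\ge r\int_{\theta-\eta}^{\theta}\kappa''>0.$$

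By (8), $\kappa''$ is bounded away from zero on the half-line. The same display then gives $-D(\theta)\to\infty$.

Fix $\theta_1\ge\theta_0$, and let $v(t)=\kappa(\theta_1+t)-\kappa(\theta_1)-t\kappa'(\theta_1)$ for $0\le t\le\eta$. Since $T(\theta_1+t)\le\theta_1$, we have $-D(\theta_1+t)\ge-D(\theta_1)+rv(t)$. Hence (8) gives

$$v''\ge Me^{\gamma rv},\qquad M\asymp e^{-\gamma D(\theta_1)}.$$

Multiplying by $v'\ge0$ and integrating yields $(v')^2\ge\frac{2M}{\gamma r}(e^{\gamma rv}-1)$. Therefore

$$\eta\le\Big(\frac{\gamma r}{2M}\Big)^{1/2}\int_0^\infty\frac{dx}{\sqrt{e^{\gamma rx}-1}}.$$

The right side tends to zero as $\theta_1\to\infty$, a contradiction.

**Step 4. The case $r>1$: a bound on the density.** Shift $\theta$ so that $b=0$. Then $\Theta$ is $\mathbb R$ or an open half-line ending at zero, and $D'(\theta)$ has the sign of $\theta$. If $\Theta=\mathbb R$, then $D\ge D(0)$, so $\kappa''$ is bounded and the family is Gaussian.

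Otherwise reflect so that $\Theta=(-\infty,0)$. By (8), the convex function $\kappa''$ is bounded near $-\infty$, so it is nondecreasing. By (9),

$$(r-1)|\theta|\,\kappa''(r\theta)\le\kappa'(\theta)-\kappa'(r\theta)\lesssim\sqrt{\kappa''(r\theta)}.$$

Thus $\kappa''(\theta)\lesssim\theta^{-2}$ on $\Theta$. It follows that $\kappa'(-\infty)$, the left endpoint of $I$, is finite. Translate it to zero. Then $\kappa'(\theta)\lesssim1/|\theta|$, and $I=(0,\infty)$ because $\Theta$ is bounded above.

We have $(\log f)'>0$ on $I$, since otherwise $f$ would be integrable and $0$ would lie in $\Theta$. Each $y>0$ is the mode of $q_\theta$ for $\theta=-\varphi(\log f)'(y)$. Therefore

$$y\le\kappa'(\theta)+\sqrt{3\varphi\kappa''(\theta)}\lesssim1/|\theta|.$$

This says that the continuous function $\omega(y)=y(\log f)'(y)$ is bounded.

**Step 5. The case $r>1$: the family is gamma.** Using infinite divisibility, take independent $Y_1\sim P_{\theta,\varphi}$ and $Y_2\sim P_{\theta,1/(\tilde\lambda-\lambda)}$. Their weighted mean

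$$\bar Y=\{\lambda Y_1+(\tilde\lambda-\lambda)Y_2\}/\tilde\lambda$$

has law $P_{\theta,\tilde\varphi}$ and is complete and sufficient for $\theta$. Since $\tilde f=Cf^s$, integration by parts gives

$$\varphi\,\mathbb E[1+\omega(Y_1)]=-\theta\kappa'(\theta)=\tilde\varphi\,\mathbb E[1+s\omega(\bar Y)].$$

The boundary terms vanish because log-concave densities are bounded and have exponential tails. By sufficiency and completeness,

$$\varphi\,\mathbb E[1+\omega(Y_1)\mid\bar Y]=\tilde\varphi\{1+s\omega(\bar Y)\}\quad\text{almost surely}.$$

Conditional expectation cannot enlarge a range, and $\tilde\varphi s=r\varphi$. Hence

$$r(\sup\omega-\inf\omega)\le\sup\omega-\inf\omega.$$

As $r>1$ and $\omega$ is bounded, $\omega$ is constant. So $f(y)\propto y^{\omega}$ and the family is gamma.

**Step 6. Conclusion.** In the Gaussian and gamma families, (3) determines $L$ on an interval, so $H$ and $G_\theta$ are unique. Thus (4) holds in every randomized experiment.

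For the Gaussian family $\theta$ is the mean, so $T(\theta)=\theta$. For the gamma family $L(y)\propto y^{\lambda-\tilde\lambda}$. Also, $\mathbb EY^{-1}$ is finite exactly when $\lambda>1$, and it then equals $-\lambda\theta/(\lambda-1)$. Now (6) gives $T(\theta)=\theta(1-\tilde\varphi)/(1-\varphi)$.

In any other family $T$ is not affine. Choose three non-collinear points $(\theta_j,T(\theta_j))$, with centroid $(c_1,c_2)$. For small $\delta$, every point $(c_1+\delta g_1(a),c_2+\delta g_2(a))$ lies in their triangle. Let $p_j(a)$ be its barycentric coordinates. Take $X,U,A$ independent and uniform, and let $\theta(X,a)=\theta_j$ with probability $p_j(a)$. Equation (4) gives case 3. ∎

### B.5 Proof of Theorem 4.4 (Classification)

Theorem 4.1(1) covers the integer-valued types and $1\le p<2$, since they have an atom at zero. Any mixture of Bernoulli laws is Bernoulli. For $p<0$, we have $\kappa(\theta)\propto\theta^{(p-2)/(p-1)}$ on $[0,\infty)$, with exponent in $(1,2)$, so the family is non-steep.

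The remaining families have positive continuous densities. By Lemma 3.2 we may assume $\tilde\varphi<\varphi$, and we must decide whether the density ratio $R=d\nu_\varphi/d\nu_{\tilde\varphi}$ is a Laplace transform. For $p=0$ it is proportional to $e^{(\tilde\lambda-\lambda)y^2/2}$, and for $p=2$ to $y^{\lambda-\tilde\lambda}$. Both are Laplace transforms.

On $(0,\infty)$ we use two standard facts.

- **(F1)** Completely monotone functions are Laplace transforms, by Bernstein's theorem. They are closed under products, exponentiation and finite pointwise limits.
- **(F2)** A Laplace transform is convex, so it cannot approach a finite limit at $+\infty$ strictly from below.

**Part 1. Tweedie families with $p>2$.** Put $\alpha=(p-2)/(p-1)\in(0,1)$, so that $\kappa(\theta)=-C(-\theta)^\alpha$. Let $f_\alpha$ be the positive stable density with Laplace transform $e^{-z^\alpha}$. By (1), $\nu_\varphi$ is this law scaled by a factor proportional to $\varphi^{1-1/\alpha}$. After rescaling $y$,

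$$R(y)\propto\frac{f_\alpha(\tau y)}{f_\alpha(y)},\qquad\tau=(\varphi/\tilde\varphi)^{1/\alpha-1}>1.$$

Suppose that $p\le3$, that is, $\alpha\le1/2$. Bosch and Simon (2016) prove that $f_\alpha$ is then a pointwise limit of functions

$$Cy^{\beta-1}\prod_{i=1}^N(y+t_i)^{-\gamma_i}$$

with all parameters positive. For each such function, the ratio of its values at $\tau y$ and $y$ is a positive multiple of

$$\exp\Big\{\sum_i\gamma_i\int_{t_i/\tau}^{t_i}\frac{dt}{y+t}\Big\}.$$

By (F1), $R$ is a Laplace transform.

Suppose that $p>3$. The series for stable densities (Zolotarev, 1986, Chapter 2) gives, as $y\to\infty$,

$$f_\alpha(y)\propto y^{-1-\alpha}\{1+By^{-\alpha}+O(y^{-2\alpha})\},\qquad B=-\frac{\Gamma(2\alpha+1)}{\Gamma(\alpha+1)}\cos\pi\alpha>0.$$

Hence $R(y)\propto1-B(1-\tau^{-\alpha})y^{-\alpha}+O(y^{-2\alpha})$, which (F2) excludes.

It remains to check that $T$ is finite for $2<p\le3$. Here $W\le0$ in (5), so $\mathbb E|W|=\mathbb E|k'(Y)|$ with $k=\log R$. The function $k$ is convex and decreases to a finite limit, so

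$$|k'(y)|\le2\{k(y/2)-k(\infty)\}/y.$$

As $y\to0$, $\log f_\alpha(y)\sim-Cy^{-\alpha/(1-\alpha)}$ (Zolotarev, 1986, Chapter 2). Thus $|k'|$ grows at most like a power of $1/y$, while the density vanishes faster than any power. Hence $\mathbb E|W|<\infty$.

**Part 2. The hyperbolic secant family.** Here $\kappa(\theta)=-\log\cos\theta$ on $(-\pi/2,\pi/2)$. This interval is bounded, so $T$ is finite. The density of $\nu_\varphi$ is proportional to $|\Gamma(\lambda(1+iy)/2)|^2$ (Morris, 1982). Therefore

$$R(y)\propto\frac{\Gamma(\lambda(1+iy)/2)\,\Gamma(\lambda(1-iy)/2)}{\Gamma(\tilde\lambda(1+iy)/2)\,\Gamma(\tilde\lambda(1-iy)/2)}.$$

A Laplace transform that is finite on $\mathbb R$ is entire. The numerator has a pole at the point where $\lambda(1+iy)/2=-1$. The second factor of the denominator is finite there, so the pole cancels only if $\Gamma$ has a pole at $-\tilde\lambda/\lambda$. Hence $\tilde\lambda/\lambda$ must be an integer.

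Conversely, let $\tilde\lambda=m\lambda$ with an integer $m\ge2$, and fix a mean $\mu$. Let $x_1,\dots,x_m$ be the solutions of $\cot(mx)=\mu$ in $(0,\pi)$, and put $\mu_j=\cot x_j$. Then

$$\cos mx-\mu\sin mx=\prod_{j=1}^m(\cos x-\mu_j\sin x).$$

Indeed, after division by $\sin^mx$, both sides are monic polynomials of degree $m$ in $\cot x$ with the same $m$ distinct roots.

Let $(\xi_1,\dots,\xi_m)$ be Dirichlet$(\lambda,\dots,\lambda)$, and put $\tilde\mu=\sum_j\xi_j\mu_j$. We use the classical identity $\mathbb E(\sum_j\xi_jz_j)^{-m\lambda}=\prod_jz_j^{-\lambda}$ for $z_j>0$. For small $|x|$ it gives

$$\mathbb E(\cos x-\tilde\mu\sin x)^{-\tilde\lambda}=(\cos mx-\mu\sin mx)^{-\lambda}.$$

The member with mean $\mu$ and dispersion $\varphi$ has moment generating function $\{\cos(z/\lambda)-\mu\sin(z/\lambda)\}^{-\lambda}$. Taking $x=z/\tilde\lambda$ therefore proves (2), with $G$ the law of $\arctan\tilde\mu$.

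**Part 3. The Kendall–Ressel family.** The density of $\nu_\varphi$ on $(0,\infty)$ can be taken proportional to

$$\frac{(\lambda y)^{\lambda(1+y)-1}e^{-\lambda y}}{\Gamma(\lambda(1+y)+1)}$$

(Letac and Mora, 1990). Binet's formula states that

$$\log\Gamma(x+1)=(x+\tfrac12)\log x-x+\tfrac12\log2\pi+J(x),$$

$$J(x)=\int_0^\infty\Big(\frac12\coth\frac t2-\frac1t\Big)\frac{e^{-tx}}{t}\,dt.$$

It follows that

$$\log R(y)=C+(\tilde\lambda-\lambda)\{(1+y)\log(1+1/y)-1\}+J(\tilde\lambda(1+y))-J(\lambda(1+y)).\tag{10}$$

Since $J(x)=1/(12x)+O(x^{-3})$, as $y\to\infty$ we have

$$\log R(y)=C+\frac{(\tilde\lambda-\lambda)(6-\varphi\tilde\varphi)}{12y}+O(y^{-2}).$$

So (F2) excludes $\varphi\tilde\varphi>6$.

For the converse, put $S(x)=(x/\sinh x)^2$. We use the identities

$$(1+y)\log(1+1/y)-1=\int_0^\infty e^{-ty}\,\frac{t-1+e^{-t}}{t^2}\,dt,$$

$$\frac{\partial}{\partial l}J(l(1+y))=\int_0^\infty e^{-ty}\,\frac{e^{-t}\{S(t/(2l))-1\}}{t^2}\,dt.$$

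In the first, both sides vanish at infinity and have second derivative $y^{-2}-y^{-1}+(1+y)^{-1}$. The second follows by replacing $t$ with $t/l$ in the integral for $J$ and differentiating. Substituting both into (10) gives

$$\log R(y)=C+\int_0^\infty\frac{e^{-ty}}{t^2}\int_\lambda^{\tilde\lambda}\big\{t-1+e^{-t}S(t/(2l))\big\}\,dl\,dt.$$

Comparing power series gives $\sinh x/x\le e^{x^2/6}$, so $S(x)\ge e^{-x^2/3}$. The average of $l^{-2}$ over $[\lambda,\tilde\lambda]$ is $\varphi\tilde\varphi$. If $\varphi\tilde\varphi\le6$, Jensen's inequality shows that the inner integral is at least

$$(\tilde\lambda-\lambda)\big\{t-1+e^{-t-\varphi\tilde\varphi t^2/12}\big\}\ge(\tilde\lambda-\lambda)\big\{t-1+e^{-t-t^2/2}\big\}\ge0.$$

The last inequality is clear for $t\ge1$. For $t<1$ it follows from $\log(1-t)\le-t-t^2/2$. Thus $\log R-C$ is completely monotone, and $R$ is a Laplace transform by (F1). ∎
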